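# The Minimum Dimension of Regular Master Problems for Exact Nonconvex Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonconvex problems with $I$ blocks and $m$ coupling equality constraints, Zhai, Cui and Tsang give two master problems. The dual one has $m$ variables, but its solution can be a saddle point. The primal one has $m(I-1)$ free variables. We determine how far these can be improved. We work near a local minimizer of a smooth problem that satisfies the second-order sufficient condition and has nondegenerate primal and dual subproblems. Each block's cost may vary by a small polynomial of sufficiently high degree. A master objective is any sum of functions that each involve the data of only one block. Let $k$ be the total number of negative eigenvalues of the blocks' Lagrangian Hessians. We prove that $m+(I-2)\min\{k,m-k\}$ variables are necessary and sufficient for a regular minimizer of a master to determine the exact solution. Here regular means that the minimizer has quadratic growth, and that it and the subproblem values depend smoothly on the data on some open set. The master itself may be constrained or nonsmooth. The same bound holds for the largest of any fixed number of successive masters. We also find the exact tradeoff between dimension and Morse index when nondegenerate saddle points are allowed.

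## I. Introduction

Decomposition replaces a large problem by small subproblems and a master problem that coordinates them. It is most useful when the master stays small as blocks are added. For convex problems with $m$ coupling constraints, dual decomposition achieves this: the master optimizes a sum of subproblem values over $m$ prices [2].

Zhai, Cui and Tsang [1] extend this framework to nonconvex problems. Their dual decomposition method (DD-M) builds the master from stationary values of the subproblems, and their algorithm treats this master as a maximization problem. However, the multiplier of a strict local minimizer can be a saddle point of that master. They also give an indirect primal decomposition, which turns the coupling constraints into coupling variables. This gives a true minimization problem, but with $m(I-1)$ free variables. Finally, they give successive and two-level methods.

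Earlier remedies for nonconvexity include convexification [3], [4] and successive convex approximation [5]. These methods update an estimate of the whole primal vector. We know of no result that says whether some other choice of subproblems could give a small master optimization problem. We settle this question locally, for regular masters and exact recovery. The contributions are the following, where $r=\min\{k,m-k\}$ and Assumption 1 below is in force.

1) We construct a smooth master with $m+(I-2)r$ variables and a nondegenerate minimizer from which every block recovers its exact solution. If the master's Hessian may have $j$ negative eigenvalues, then $m+(I-2)\max\{r-j,0\}$ variables suffice.

2) We prove that both numbers are optimal when the costs range over polynomial perturbations of sufficiently high degree. The bound allows arbitrary subproblems and a fixed number of successive masters. For minimization masters, it also allows constraints and nonsmooth penalties. It already requires $I$ variables for a problem with two linear constraints that is strongly convex on its feasible set.

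3) For smooth nondegenerate two-level reformulations, we obtain the exact number of coupling variables needed when only $j\le r$ coupling constraints are kept.

The closest lower bounds come from statistics, where one asks which quantities minimize an expected loss. Fissler and Ziegel [7] combine Osband's principle with the symmetry of second derivatives to restrict such losses; see also [8]. Frongillo and Kash [9] count the auxiliary variables that a loss needs. Jia [10] uses central moments to show an unbounded gap between identification and identifiable elicitation. Those results concern classes of distributions, with no fixed number of summands, whereas we need the exact contribution of each of $I$ blocks.

Our proof extends the symmetry argument to iterated Lie brackets. Brackets of increasing order are a known obstruction to finite-dimensional filters [11]. The product structure of level sets that we use is standard in message-space and communication bounds [12], [13]. The construction is a form of the classical mixed coordination by prices and allocations [6].

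Section II fixes the model. Section III gives the construction and Section IV the lower bound. Sections V–VII contain comparisons, an extension and examples, and Section VIII concludes. The longer proofs are in the Appendix.

**Notation:** We write $\mathcal I=\{1,\dots,I\}$ and $a_+=\max\{a,0\}$. The space of real polynomials of degree at most $D$ in $m$ variables is $\Pi_D$. For a map of $\theta=(\theta_1,\dots,\theta_I)$, the symbols $\partial$, $\partial_i$ and $\partial_{-i}$ denote its derivatives with respect to all blocks, block $i$, and all blocks except $i$. On a submanifold, they are restricted to tangent directions.

**General Statements:** Smooth means $C^\infty$. Throughout, $I\ge2$ and $m\ge1$. The analysis is local, and constraints that are inactive at the solution are omitted.

## II. Preliminaries

This section defines the problems and the class of masters. Consider

$$
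\mathcal P(\theta):\quad \min_x\ \sum_{i\in\mathcal I}\big[f_i(x_i)+\theta_i(h_i(x_i))\big]
\quad\text{s.t.}\quad \sum_{i\in\mathcal I}h_i(x_i)=0 .
$$

Here $x_i\in\mathbb R^{n_i}$, the functions $f_i$ and $h_i$ are smooth, and $h_i$ takes values in $\mathbb R^m$. The polynomial $\theta_i\in\Pi_D$ is the *data* of block $i$. The designer of a decomposition may know everything except these polynomials.

Let $(x^\circ,\lambda^\circ)$ be a KKT pair of $\mathcal P(0)$. Let $K_i$ be the Hessian of $f_i+\lambda^{\circ T}h_i$ at $x_i^\circ$, and let $J_i$ be the Jacobian of $h_i$ there.

**Assumption 1.**
1) Each $K_i$ is nonsingular.
2) Each $H_i^\circ=-J_iK_i^{-1}J_i^T$ is nonsingular.
3) $\sum_i w_i^TK_iw_i>0$ whenever $w\ne0$ and $\sum_iJ_iw_i=0$.

Part 1 is the invertibility condition of [1] for DD-M. Given part 1, part 2 is the corresponding condition for indirect primal decomposition. Part 3 is the second-order sufficient condition.

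Let $k$ be the total number of negative eigenvalues of $K_1,\dots,K_I$. For integers $j\ge0$, put

$$
r=\min\{k,m-k\},\qquad d_j=m+(I-2)(r-j)_+ .
$$

**Lemma 1.** Under Assumption 1, $0\le k\le m$. There are open neighborhoods $\Theta$ of $0\in\Pi_D$ and $\mathcal N$ of $\lambda^\circ$ with the following properties.

1) For $(\lambda,\theta_i)\in\mathcal N\times\Theta$, the function $f_i+\theta_i\circ h_i+\lambda^Th_i$ has a unique stationary point $x_i(\lambda,\theta_i)$ near $x_i^\circ$. This point and its value $q_i(\lambda,\theta_i)$ are smooth. The map $s_i=\nabla_\lambda q_i$ equals $h_i(x_i)$, and $s_i(\cdot,\theta_i)$ is a diffeomorphism onto its image. Also $\nabla^2_\lambda q_i(\lambda^\circ,0)=H_i^\circ$.

2) For $\theta\in\Theta^I$, the function $\sum_iq_i$ has a unique stationary point $\lambda(\theta)\in\mathcal N$, which is smooth in $\theta$. Its Hessian $H=H(\theta)$ there has $k$ positive and $m-k$ negative eigenvalues. The points $x_i^*(\theta)=x_i(\lambda(\theta),\theta_i)$ form the local minimizer of $\mathcal P(\theta)$ near $x^\circ$.

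3) Fix $i$ and $\theta_i$, and write $\hat p=p\circ s_i(\cdot,\theta_i)$ for $p\in\Pi_D$. Then
$$
\partial_i\lambda[p]=-H^{-1}\nabla\hat p(\lambda(\theta)). \tag{1}
$$
At every $\lambda\in\mathcal N$, the linear map $p\mapsto(\nabla^\alpha\hat p(\lambda))_{|\alpha|\le D}$ is bijective.

*Proof:* See Appendix A. ∎

The master objective of DD-M is $\sum_iq_i$. Thus $\lambda(\theta)$ is a local maximizer of it only when $k=0$.

A *family* is a product $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_I$ of nonempty smooth submanifolds of $\Theta$.

**Definition 1 (Regular Master).** A master of dimension $d$ on a family $\mathcal M$ consists of functions $V_i:\mathbb R^d\times\mathcal M_i\to\mathbb R\cup\{+\infty\}$ and a smooth *output* $y:\mathcal M\to\mathbb R^d$. Its objective is $V(y,\theta)=\sum_iV_i(y,\theta_i)$. It is *$j$-regular* if one of the following holds throughout $\mathcal M$.

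- **(S)** Each $V_i$ is smooth near $(y(\theta),\theta_i)$. The point $y(\theta)$ is stationary for $V(\cdot,\theta)$, and the Hessian there is nonsingular with at most $j$ negative eigenvalues.
- **(Q)** Each value $V_i(y(\theta),\theta_i)$ is finite and smooth in $\theta$. For each $\theta$ there is $\gamma>0$ such that $V(y',\theta)\ge V(y(\theta),\theta)+\gamma\|y'-y(\theta)\|^2$ for all $y'$ near $y(\theta)$.

A $0$-regular master is therefore a minimization problem, and maximization is covered by a change of sign. Nothing is assumed about how $V_i$ is computed. Under (Q) it may be nonsmooth, and infinite values may encode constraints. If the $V_i$ and the output are semialgebraic, the smoothness requirements of case (Q) hold on an open subset automatically, because semialgebraic maps are smooth on a dense open set [14].

**Definition 2 (Exact Scheme).** A *$j$-regular scheme* with $T$ stages consists of an open family $\Omega\subseteq\Theta^I$, outputs $y^1,\dots,y^T$ on $\Omega$, and functions $V_i^t(y;y^1,\dots,y^{t-1},\theta_i)$. On each subfamily where $y^1,\dots,y^{t-1}$ are constant, the $V_i^t$ and $y^t$ must form a $j$-regular master. The scheme is *exact* if each $x_i^*(\theta)$ is a function of $\theta_i$ and $y^1(\theta),\dots,y^T(\theta)$.

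Thus a block may adapt its subproblem to all earlier outputs. No regularity is required of the rule by which it recovers its solution.

## III. Mixed Decomposition

This section constructs a mixed decomposition method (MD-M) whose master has $d_j$ variables.

### A. Problem Formulation

Let $H^\circ=\sum_iH_i^\circ$, and choose $\varepsilon\in\{1,-1\}$ such that $\varepsilon H^\circ$ has exactly $r$ negative eigenvalues. Put $l=(r-j)_+$. After an orthogonal change of the constraint coordinates, we can write $\lambda=(a,b)\in\mathbb R^l\times\mathbb R^{m-l}$ and

$$
\varepsilon H^\circ=\operatorname{diag}(-C_a,C_b).
$$

Here $C_a$ is positive definite, and $C_b$ is nonsingular with $r-l\le j$ negative eigenvalues.

We first equalize the curvature of the blocks by setting

$$
\tilde q_i(\lambda,\theta_i)=\varepsilon\Big[q_i(\lambda,\theta_i)+\tfrac12(\lambda-\lambda^\circ)^T\big(H^\circ/I-H_i^\circ\big)(\lambda-\lambda^\circ)\Big].
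$$

The added terms sum to zero. Each $\tilde q_i$ has Hessian $\varepsilon H^\circ/I$ at $(\lambda^\circ,0)$, so it is locally strongly concave in $a$. The subproblems are

$$
V_i(b,z_i,\theta_i)=\max_{a\text{ near }a^\circ}\big\{\tilde q_i(a,b,\theta_i)-a^Tz_i\big\}, \tag{2}
$$

defined near $(b^\circ,z_i^\circ,0)$, where $z_i^\circ=\nabla_a\tilde q_i(\lambda^\circ,0)$. The master objective is

$$
\sum_{i\in\mathcal I}V_i(b,z_i,\theta_i),\qquad y=(b,z_1,\dots,z_{I-1}),\qquad z_I=-\sum_{i<I}z_i. \tag{3}
$$

### B. MD-M and Its Analysis

**Theorem 1.** Under Assumption 1, for every $D$ and $j\ge0$, the master (3) is an exact one-stage $j$-regular scheme on a neighborhood of $\theta=0$. It satisfies (S) and has dimension $d_j$.

*Proof:* See Appendix B. ∎

MD-M coordinates $l$ directions by allocations and the others by prices. Each subproblem involves only $x_i$ and $l$ additional unknowns.

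## IV. Lower Bound

This section shows that MD-M has the smallest possible dimension. Assumption 1 is in force throughout.

### A. Free Blocks

**Definition 3 (Free Block).** Block $i$ is *$e$-free* in a family $\mathcal M$ if $\mathcal M_i$ has codimension at most $e$ in $\Pi_D$ and $\partial_i\lambda$ is onto $\mathbb R^m$ at every point of $\mathcal M$.

By Lemma 1.3, every block of an open family is $0$-free when $D\ge1$. The first lemma treats masters whose output determines the multiplier.

**Lemma 2.** Let $\mathcal M$ be a family in which the blocks of a nonempty set $S$ are $e$-free and all other factors are single points. Consider a $j$-regular master on $\mathcal M$ of dimension at most $d$, where $D>d+e$. If $\ker\partial y\subseteq\ker\partial\lambda$ throughout $\mathcal M$, then at some point
$$
\operatorname{rank}\partial y\ge m+(|S|-1)(r-j)_+ .
$$

*Proof:* See Appendix D. ∎

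The reason is roughly the following. If one block adds few dimensions to the output, then on a large subspace of prices the master's curvature must be a scalar multiple of $H$. Otherwise, Lie brackets would generate more than $d$ independent directions. But a nonzero multiple of $H$ has at least $r$ negative eigenvalues.

The second lemma shows that a small master leaves the multiplier undetermined.

**Lemma 3.** Let all blocks of $\mathcal M$ be $e$-free. Consider a $j$-regular master on $\mathcal M$ of dimension at most $d$, where $d<d_j$ and $D>e+d(d+2)$. Then its output is constant on a subfamily in which all blocks are $(e+2d)$-free.

*Proof:* See Appendix E. ∎

### B. Main Result

**Theorem 2.** Suppose that Assumption 1 holds. Consider an exact $j$-regular scheme with $T$ stages, each of dimension at most $d$. If $D>d(d+2T)$, or if $T=1$ and $D>d$, then
$$
d\ \ge\ m+(I-2)\big(\min\{k,m-k\}-j\big)_+ .
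$$

*Proof:* Let $T=1$ and $D>d$. Fix $\theta_I$, and restrict the other factors to open sets on whose product $\partial y$ has constant rank. By exactness, $y$ determines $h_I(x_I^*)=s_I(\lambda,\theta_I)$, and hence $\lambda$. Since $\ker\partial y$ is tangent to the level sets of $y$, it lies in $\ker\partial\lambda$. Lemma 2 with $e=0$ and $|S|=I-1$ gives $d\ge d_j$.

Now let $D>d(d+2T)$, and suppose that $d<d_j$. Starting from $\Omega$, apply Lemma 3 to the stages in order. At stage $t$ we have $e=2d(t-1)$, so the degree condition reads $D>d(d+2t)$ and is satisfied. We obtain a family on which all outputs are constant and all blocks are $2dT$-free. On this family, varying $\theta_2$ alone changes $\lambda$. It therefore changes $h_1(x_1^*)=s_1(\lambda,\theta_1)$, while $\theta_1$ and all outputs stay fixed. This contradicts exactness. ∎

By Theorems 1 and 2, the minimum dimension of a single exact $j$-regular master is $d_j$ whenever $D\ge d_j$. For several stages, some relation between $D$ and $T$ is unavoidable: with $I\dim\Pi_D$ scalar masters, the blocks could announce all their coefficients.

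## V. Comparisons

Table I compares the masters at a solution that satisfies Assumption 1. Each objective is signed as a minimization.

**Table I. Exact one-stage masters.**

| Method | Free variables | Negative Hessian eigenvalues |
|---|---|---|
| DD-M [1] | $m$ | $k$ |
| Indirect primal decomposition [1] | $m(I-1)$ | $0$ |
| MD-M, $j=0$ | $m+(I-2)r$ | $0$ |
| MD-M, $0\le j\le r$ | $m+(I-2)(r-j)$ | $j$ |

The following conclusions hold for $D$ as in Theorem 2.

1) **Dual decomposition:** DD-M has optimal dimension when $k=0$. When $k=m$, reversing its sign gives an optimal minimization master. When $0<k<m$ and $I\ge3$, no change of the subproblems gives an exact $0$-regular master with $m$ variables.

2) **Indirect decomposition:** The $m(I-1)$ free coupling variables can be reduced to $d_0\le mI/2$. The linear growth in $I$ cannot be removed when $0<k<m$.

3) **Successive decomposition:** Suppose that each block builds its surrogate from its own data and the earlier outputs, and that each master is $0$-regular with $m$ variables. If $0<k<m$ and $I\ge3$, no choice of surrogates is exact after $T$ stages once $D>m(m+2T)$. In this sense an outer loop is necessary.

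4) **Scope:** Theorem 2 concerns exact recovery by masters that sum subproblem values. It does not bound the number of iterations needed for an approximate solution. For example, Newton's method on the $m$ equations $\sum_is_i=0$ converges locally. The merit function $\|\sum_is_i\|^2$ is also outside Definition 1, because it mixes the data of different blocks.

## VI. Extension to Two-Level Decomposition

The two-level methods of [1] allow coupling variables and coupling constraints together. This section determines how the two can be exchanged. Consider a smooth reformulation

$$
\min_{w,y}\ \sum_iF_i(w_i,y,\theta_i)\quad\text{s.t.}\quad\sum_iU_i(w_i,y,\theta_i)=0, \tag{4}
$$

with $d$ coupling variables $y$, with $j$ coupling constraints, and with local variables $w_i$ of any dimension. Call it *admissible* if, on a nonempty open subset of $\Theta^I$, it has a smooth branch of local minimizers with three properties:

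- The constraint gradients are independent, and the second-order sufficient condition holds.
- The Hessian of each block's Lagrangian in $w_i$ is nonsingular.
- Each $x_i^*(\theta)$ is a function of $(w_i,y,\theta_i)$.

**Corollary 1.** Under Assumption 1, every admissible reformulation with $D>d+j$ satisfies $d+j\ge d_j$. For each $0\le j\le r$, some admissible reformulation attains equality.

*Proof:* See Appendix F. ∎

Thus, once only $r$ coupling constraints remain, removing each further one costs exactly $I-1$ coupling variables.

## VII. Examples

The examples below show that every value of $k$ occurs, even under weak nonconvexity.

**Example 1.** Let $x_i\in\mathbb R^m$, $h_i(x_i)=x_i$ and $0\le k\le m$. Put $f_i=\frac12\|x_i\|^2$ for $i\ge2$, and

$$
f_1(x_1)=-\frac1{2I}\sum_{a\le k}x_{1,a}^2+\frac12\sum_{a>k}x_{1,a}^2 .
$$

On the feasible set, $\|x_1\|^2\le(I-1)\sum_{i\ge2}\|x_i\|^2$. The objective is therefore at least $\frac1{2I}\sum_{i\ge2}\|x_i\|^2$ there, so it is strongly convex on the feasible set. Assumption 1 holds at $(x^\circ,\lambda^\circ)=(0,0)$.

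Take $m=2$, $k=1$ and $D\ge I$. The smallest exact $0$-regular master has $I$ variables. If the single curvature $-1/I$ is replaced by $+1/I$, two variables suffice. More generally, for even $m$, $k=m/2$ and $D\ge mI/2$, the minimum is $mI/2$.

**Example 2.** In Example 1, add to each $h_i$ any smooth map whose value and Jacobian vanish at $0$. Since $\lambda^\circ=0$, the matrices $K_i$ and $J_i$ do not change. The same minimum dimensions hold for these nonlinear equality constraints.

## VIII. Conclusion and Future Work

Under Assumption 1, and for perturbations of sufficiently high degree, the smallest exact regular minimization master has $m+(I-2)\min\{k,m-k\}$ variables. Its size is independent of the number of blocks exactly when $k=0$ or $k=m$. A fixed number of successive stages does not reduce it. We leave open whether a fixed degree, such as three, already forces linear growth in $I$, whether quadratic growth can be dropped, and what happens when the $H_i^\circ$ are singular.

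## Appendix

We use two standard facts about inertia.

- **(I1)** The inertia of a symmetric matrix is the sum of the inertias of a nonsingular principal block and its Schur complement.
- **(I2)** If $G$ has full row rank and the symmetric matrix $K$ is positive definite on $\ker G$, then $\begin{pmatrix}K&G^T\\G&0\end{pmatrix}$ is nonsingular and has as many negative eigenvalues as $G$ has rows.

To *shrink* a family means to replace its factors by nonempty relatively open subsets. By shrinking, we can make the ranks of finitely many smooth matrix functions constant. A regular master remains regular on every subfamily.

### A. Proof of Lemma 1

Since $K_i$ is nonsingular, the implicit function theorem gives $x_i(\lambda,\theta_i)$. Stationarity gives $\nabla_\lambda q_i=h_i(x_i)$, and it shows that the derivative of $q_i$ in the data direction $p$ is $\hat p(\lambda)$. Differentiating once more gives $\nabla^2_\lambda q_i(\lambda^\circ,0)=H_i^\circ$. This matrix is nonsingular, which proves part 1.

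Assumption 1.2 implies that each $J_i$ has full row rank. By (I2), the KKT matrix of $\mathcal P(0)$ is nonsingular with $m$ negative eigenvalues. The Schur complement of $\operatorname{diag}(K_1,\dots,K_I)$ in it is $H^\circ$. By (I1), $H^\circ$ is nonsingular with $m-k$ negative eigenvalues. Part 2 follows from the implicit function theorem and the persistence of the second-order condition.

Differentiating $\sum_i\nabla_\lambda q_i=0$ in the direction $p$ gives (1). A polynomial in $\Pi_D$ corresponds bijectively to its derivatives of order at most $D$ at any point. Composition with a diffeomorphism transforms these derivatives invertibly. This proves part 3. ∎

### B. Proof of Theorem 1

The maximizer $a_i$ in (2) solves $\nabla_a\tilde q_i(a_i,b,\theta_i)=z_i$ and is smooth in $(b,z_i,\theta_i)$. Hence

$$
\nabla_{z_i}V_i=-a_i,\qquad\nabla_bV_i=\nabla_b\tilde q_i(a_i,b,\theta_i).
$$

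A point is stationary for (3) if and only if all $a_i$ equal one vector $a$ and $\sum_i\nabla_b\tilde q_i=0$. In that case, also $\sum_i\nabla_a\tilde q_i=\sum_iz_i=0$. Since $\sum_i\tilde q_i=\varepsilon\sum_iq_i$, we get $(a,b)=\lambda(\theta)$. Block $i$ recovers its solution as $x_i((a_i,b),\theta_i)$.

At $\theta=0$, the point $(b^\circ,z^\circ)$ satisfies $\sum_iz_i^\circ=0$ and is stationary. The Hessian of $V_i$ in $(b,z_i)$ there is $\operatorname{diag}(C_b/I,\ I\,C_a^{-1})$. The Hessian of (3) is thus the direct sum of $C_b$ and a positive definite matrix. The implicit function theorem gives a smooth output that satisfies (S) near $\theta=0$. Its dimension is $(m-l)+(I-1)l=d_j$. ∎

### C. Two Auxiliary Lemmas

The first lemma puts both kinds of master in a common smooth form.

**Lemma 4.** Consider a $j$-regular master of dimension at most $d$. After shrinking the family, there are smooth functions $\Phi_i(\omega,\theta_i)$ and a smooth map $\omega(\theta)$ with at most $2d$ components that determines $y(\theta)$. The point $\omega(\theta)$ is stationary for $\sum_i\Phi_i$, with nonsingular Hessian $P$.

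In case (S), $\omega=y$ and $\Phi_i=V_i$. In case (Q),
$$
\omega=(v,\nu_1,\dots,\nu_I),\qquad\Phi_i=W_i(v,\theta_i)+\nu_i^Tg_i(v,\theta_i),
$$
and the following hold.

1) $v$ has $n=\operatorname{rank}\partial y$ components, and $y=\iota\circ v$ for an embedding $\iota$.
2) $g_i$ has $\rho_i=n-\operatorname{rank}\partial_{-i}y$ components. Its Jacobian $G_i$ in $v$ satisfies $\ker G_i=\operatorname{range}\partial_{-i}v$.
3) $P=\begin{pmatrix}P_0&G^T\\G&0\end{pmatrix}$, where $G$ stacks the $G_i$ and $P_0$ is positive definite on $\ker G$.

*Proof:* Only case (Q) needs proof. Shrink so that $\partial y$ and all $\partial_{-i}y$ have constant rank. By the constant rank theorem, locally $y=\iota\circ v$, where $v$ is a submersion into $\mathbb R^n$ and $\iota$ is an embedding.

The map $\pi_i(\theta)=(v(\theta),\theta_i)$ has constant rank $\dim\mathcal M_i+n-\rho_i$. Locally, it is a submersion onto a submanifold $\Gamma_i=\{g_i=0\}$, where $g_i$ is a submersion with $\rho_i$ components. The function $V_i(\iota(v),\theta_i)$ is smooth on $\Gamma_i$, because its composition with $\pi_i$ is smooth. Let $W_i$ be a smooth local extension of this restriction. A vector $(\zeta,0)$ is tangent to $\Gamma_i$ exactly when $\zeta\in\operatorname{range}\partial_{-i}v$. This proves part 2 and shows that $G_i$ has full row rank.

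The stacked matrix $G$ also has full row rank. To see this, let $\beta_i$ lie in the row space of $G_i$, with $\sum_i\beta_i=0$. Then $\beta_i$ annihilates $\operatorname{range}\partial_{-i}v$. It also annihilates $\operatorname{range}\partial_iv$, because every other summand does. Since $v$ is a submersion, $\beta_i=0$. In particular, $\sum_i\rho_i\le n\le d$.

By (Q), the point $v(\theta)$ is a local minimizer with quadratic growth of the smooth problem
$$
\min_v\ \sum_iW_i(v,\theta_i)\quad\text{s.t.}\quad g_i(v,\theta_i)=0,\ i\in\mathcal I .
$$
Since $G$ has full row rank, the multipliers $\nu_i(\theta)$ exist and are unique and smooth. Quadratic growth on the feasible manifold makes the Lagrangian Hessian $P_0$ positive definite on $\ker G$. By (I2), $P$ is nonsingular. ∎

For the second lemma, fix a block $i$, its data $\theta_i$, and a subspace $\mathcal T\subseteq\Pi_D$ of codimension at most $e$. Let $\mathcal X$ be a manifold with a smooth map $\lambda:\mathcal X\to\mathcal N$. For $c:\mathcal X\to\mathbb R^m$, define $\delta_c:\mathcal X\to\mathcal T^*$ by

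$$
\delta_c[p]=c^T\nabla\hat p(\lambda).
$$

We write $Zu$ for the derivative of a map $u$ along a vector field $Z$.

**Lemma 5.**
1) Let $\mathcal X$ be an interval, and let $c$ be smooth and nowhere zero. If $\delta_c$ takes values in a fixed subspace of dimension less than $D-e$, then $\lambda$ is constant.
2) Let $u:\mathcal X\to\mathcal T^*$ be smooth, with derivative of rank less than $D-e$ everywhere. Suppose that $Zu=\delta_c$ and $Z'u=\delta_{c'}$ for smooth $Z,Z',c,c'$. Then, at every point and for all $\chi\in\mathbb R^m$,
$$
(\chi^TZ\lambda)(\chi^Tc')=(\chi^TZ'\lambda)(\chi^Tc). \tag{5}
$$

*Proof:* An *operator of order $n$* is an expression $p\mapsto\sum_{|\alpha|\le n}o_\alpha\nabla^\alpha\hat p(\lambda)$ with smooth coefficients $o_\alpha$ on $\mathcal X$. Its *symbol* is the polynomial $\sum_{|\alpha|=n}o_\alpha\chi^\alpha$. We use two observations.

(a) By the chain rule, differentiation along $Z$ gives an operator of order $n+1$ and multiplies the symbol by $\chi^TZ\lambda$.

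(b) Suppose that operators of orders $1,\dots,D$ have nonzero symbols at a point. By Lemma 1.3, they are linearly independent on $\Pi_D$ there. Their restrictions to $\mathcal T$ then span a space of dimension at least $D-e$.

For part 1, suppose that $\dot\lambda\ne0$ at some point. By (a), the $n$-th derivative of $\delta_c$ has order $n+1$ and symbol $(\chi^T\dot\lambda)^n(\chi^Tc)\ne0$ there. All these derivatives lie in the fixed subspace, which contradicts (b).

For part 2, let $\sigma$ be the left side of (5) minus the right side, and suppose that $\sigma\ne0$ at some point. After exchanging the two pairs if necessary, $Z\lambda\ne0$ and $c'\ne0$ there. Define $Z_1=Z'$ and $Z_{n+1}=[Z,Z_n]$, so that
$$
Z_{n+1}u=Z(Z_nu)-Z_n\delta_c .
$$
The operator $Z_1u$ has symbol $\chi^Tc'$, and $Z_2u$ has order two and symbol $\sigma$. The term $Z_n\delta_c$ always has order two. By induction, for $n\ge2$ the operator $Z_nu$ has order $n$ and symbol $(\chi^TZ\lambda)^{n-2}\sigma$, which is nonzero at the chosen point. Every $Z_nu$ lies in the range of the derivative of $u$. This contradicts (b). ∎

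In the next two proofs, $\mathcal T$ is the tangent space of $\mathcal M_i$ at $\theta_i$ for the block under discussion. Let $B_i$ be the derivative of $\nabla_\omega\Phi_i$ along $\mathcal T$, with $\omega$ held fixed. Differentiating the stationarity condition and using (1), we obtain

$$
\partial_i\omega=-P^{-1}B_i,\qquad\delta_c=-c^TH\,\partial_i\lambda. \tag{6}
$$

In particular, $c\mapsto\delta_c$ is injective when block $i$ is $e$-free.

### D. Proof of Lemma 2

We use induction on $|S|$. If $|S|=1$, then $\operatorname{rank}\partial y\ge\operatorname{rank}\partial\lambda=m$.

Let $|S|\ge2$ and, after relabeling, $1\in S$. Shrink so that Lemma 4 applies and $\partial y$ and $\partial_{-1}y$ have constant ranks. Let $\rho$ be the difference of these ranks. Fix $\theta_1$ and apply the induction hypothesis to the resulting slice. It gives $\operatorname{rank}\partial_{-1}y\ge m+(|S|-2)(r-j)_+$. It therefore suffices to derive a contradiction from

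$$
0\le\rho<r-j. \tag{7}
$$

*Step 1: Representing $\delta_c$.* At each point, the kernel inclusion gives a matrix $\Lambda$ with $\partial\lambda=\Lambda\,\partial\omega$. In case (Q), we can take $\Lambda=(\Lambda_0,0)$, acting only on $v$. For $c\in\mathbb R^m$, put $X_c=P^{-1}\Lambda^THc$. By (6),

$$
B_1^TX_c=\delta_c. \tag{8}
$$

*Step 2: The bracket condition.* On the slice, let $u\in\mathcal T^*$ be the derivative of $\Phi_1(\omega,\cdot)$ at $\theta_1$, evaluated at $\omega=\omega(\theta)$. For $Z$ tangent to the slice, $Zu=B_1^T\partial\omega[Z]$.

The derivative of $u$ has rank at most $d<D-e$. This is immediate in case (S). In case (Q), $u$ depends only on $(v,\nu_1)$. Along the slice, the variation of this pair lies in $\ker G_1\times\mathbb R^\rho$, which has dimension $n\le d$.

The equation $Zu=\delta_c$ is linear in $(Z,c)$ and has smooth coefficients. Choose a point of the slice near which it has constant rank, and work at this point from now on. Every solution there extends to a smooth local solution. By Lemma 5.2, any two solutions satisfy (5).

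Suppose that $E\subseteq\mathbb R^m$ is a subspace of dimension at least two, and that $c\mapsto Z_c$ is linear on $E$ with $Z_cu=\delta_c$. Then there is a scalar $\kappa$ such that

$$
\partial\lambda[Z_c]=\kappa c\qquad\text{for all }c\in E. \tag{9}
$$

Indeed, take independent $c,c'\in E$. The linear polynomial $\chi^Tc$ divides the right side of (5) and does not divide $\chi^Tc'$. Hence $\partial\lambda[Z_c]$ is a multiple of $c$. The same holds for $c'$, and (5) makes the two factors equal.

*Step 3: Case (S).* Let $A=\operatorname{range}\partial y$ and $A_1=\operatorname{range}\partial_{-1}y$. Let $A^\perp$ be the orthogonal complement of $A$ for the nondegenerate form $P$. Put $A_0=A\cap A^\perp$ and $n_0=\dim A_0$. By (6), $B_1^T$ vanishes on $A^\perp$.

Any subspace on which $P$ is negative semidefinite has dimension at most $j$. In particular, $n_0\le j$. The space $A+A^\perp$ has codimension $n_0$, so
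$$
E=\{c:\ X_c\in A_1+A^\perp\}
$$
has codimension at most $n_0+\rho$. By (7), this is less than $r$. Hence $\dim E>m-r\ge r\ge1$.

For $c\in E$, choose $Z_c$ tangent to the slice, linearly in $c$, such that $\xi_c=\partial y[Z_c]$ satisfies $\xi_c-X_c\in A^\perp$. By (8), $Z_cu=B_1^T\xi_c=\delta_c$. Thus (9) holds, and
$$
\xi_c^TP\xi_c=\xi_c^TPX_c=(\Lambda\xi_c)^THc=\kappa\,c^THc .
$$

The matrix $H$ has at least $r$ eigenvalues of each sign. Whatever $\kappa$ is, $\kappa H$ is negative semidefinite on some $r$-dimensional subspace. Let $E'$ be the intersection of that subspace with $E$, so that $\dim E'\ge r-n_0-\rho$. Then $P$ is negative semidefinite on
$$
\{\xi_c:c\in E'\}+A_0 .
$$
This space has dimension $\dim E'+n_0$, because $B_1^T$ vanishes on $A_0$ and $c\mapsto B_1^T\xi_c=\delta_c$ is injective. Therefore $r-\rho\le j$, which contradicts (7).

*Step 4: Case (Q).* Write $X_c=(\zeta_c,\eta_{c,1},\dots,\eta_{c,I})$. The equation $PX_c=\Lambda^THc$ gives

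$$
G\zeta_c=0,\qquad\zeta_c^TP_0\zeta_c=(\Lambda_0\zeta_c)^THc. \tag{10}
$$

Let $L$ be the range of $\partial_{-1}(v,\nu_1)$. It is a subspace of $\ker G_1\times\mathbb R^\rho$ that projects onto $\ker G_1$, so its codimension there is at most $\rho$. Since $\zeta_c\in\ker G_1$, the space
$$
E=\{c:\ (\zeta_c,\eta_{c,1})\in L\}
$$
has codimension at most $\rho<r$. It follows that $\dim E>r\ge1$ and that $c^THc$ takes both signs on $E$.

For $c\in E$, choose $Z_c$ tangent to the slice, linearly in $c$, with $\partial(v,\nu_1)[Z_c]=(\zeta_c,\eta_{c,1})$. The map $B_1^T$ involves only these components, so (8) gives $Z_cu=\delta_c$. By (9) and (10),
$$
0\le\zeta_c^TP_0\zeta_c=\kappa\,c^THc\qquad\text{for all }c\in E .
$$
Hence $\kappa=0$. Positive definiteness on $\ker G$ then gives $\zeta_c=0$ on $E$. By (8), $\delta_c$ now depends only on $\eta_{c,1}\in\mathbb R^\rho$. Since $c\mapsto\delta_c$ is injective, $\dim E\le\rho<r$, a contradiction. ∎

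### E. Proof of Lemma 3

Shrink so that Lemma 4 applies and the maps $\partial_i\omega$, $\partial_i(\omega,\lambda)$ and $\partial_{-i}y$ have constant ranks for all $i$. We claim that

$$
\partial_i\lambda\text{ maps }\ker B_i\text{ onto }\mathbb R^m\quad\text{for every }i. \tag{11}
$$

Suppose that (11) fails for block $i$. By constancy of the ranks, it fails everywhere. After shrinking, (6) gives a smooth, nowhere zero $c(\theta)$ such that $\delta_c$ vanishes on $\ker B_i$. Equivalently, $\delta_c\in\operatorname{range}B_i^T$.

This range lies in a space $R$ of dimension at most $d(d+2)$ that depends only on $(y,\theta_i)$. In case (S), take the range itself. In case (Q), take the span of the $\theta_i$-derivatives of the entries of $\nabla_vW_i$, $G_i$ and $g_i$. There are $n+n\rho_i+\rho_i\le d(d+2)$ such entries.

By the constant rank theorem, every vector in $\ker\partial_{-i}y$ is tangent to a curve along which $y$ and $\theta_i$ are constant. The space $R$ is fixed along this curve, so $\lambda$ is constant on it by Lemma 5.1. Hence $\ker\partial_{-i}y\subseteq\ker\partial_{-i}\lambda$. Now fix $\theta_i$ and apply Lemma 2 with $S=\mathcal I\setminus\{i\}$. It gives $d\ge d_j$, a contradiction. This proves (11).

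Choose a point $\bar\theta$ of the family, put $\bar\omega=\omega(\bar\theta)$, and define
$$
\mathcal M_i'=\{\theta_i\text{ near }\bar\theta_i:\ \omega(\theta_i,\bar\theta_{-i})=\bar\omega\}.
$$
This is a submanifold of $\mathcal M_i$ of codimension at most $2d$. Its tangent space at $\bar\theta_i$ is $\ker B_i$.

Subtracting the stationarity equations at $(\theta_i,\bar\theta_{-i})$ and at $\bar\theta$ gives
$$
\nabla_\omega\Phi_i(\bar\omega,\theta_i)=\nabla_\omega\Phi_i(\bar\omega,\bar\theta_i)\qquad\text{for }\theta_i\in\mathcal M_i' .
$$
Summing over $i$ shows that $\bar\omega$ is stationary for every $\theta\in\mathcal M'=\prod_i\mathcal M_i'$. Since $P$ is nonsingular, the stationary point is locally unique. Thus $\omega(\theta)=\bar\omega$ on $\mathcal M'$ near $\bar\theta$, and $y$ is constant there. By (11) and continuity, all blocks are $(e+2d)$-free after a final shrinking around $\bar\theta$. ∎

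### F. Proof of Corollary 1

Let $\mu\in\mathbb R^j$ be the multiplier of (4). Near a point of the given branch, let $V_i(y,\mu,\theta_i)$ be the stationary value of $F_i+\mu^TU_i$ in $w_i$. By (I2), the KKT matrix of (4) is nonsingular with $j$ negative eigenvalues. The Hessian of $\sum_iV_i$ in $(y,\mu)$ is the Schur complement of its $w$-block. By (I1), this Hessian is nonsingular with at most $j$ negative eigenvalues. Each $w_i$ is a function of $(y,\mu,\theta_i)$, so we have an exact $j$-regular master of dimension $d+j$. Theorem 2 gives $d+j\ge d_j$.

For equality, take the subproblems (2) with $l=r$. Each $V_i$ is then locally strongly convex in $(b,z_i)$. Treat the first $j$ coordinates of $z_i$ as the local variable $w_i$, and keep $\sum_iw_i=0$ as the coupling constraints. Let $y$ consist of $b$ and the remaining coordinates of $z_1,\dots,z_{I-1}$. By Appendix B, this reformulation is admissible. It has $d=(m-r)+(I-1)(r-j)=d_j-j$ coupling variables. ∎
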